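\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Limits of Token Separation in Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mudarisov, Burtsev, Petrova and State measure the selectivity of an attention head by the fraction of its top-$N$ tokens that lie closer to the context vector than every non-selected token. They bound this fraction for spherical embeddings and infer a ceiling of about $80\%$. We determine the fraction in their model. For every dimension $d\ge3$, context length $L$ and fixed weight vector, we give a formula for its mean with error at most $6/\sqrt N$, and a closed-form threshold for the separation of each token. The supremum of the mean over all weights is $\Phi(\frac12\sqrt{d/N})+O(1/d+1/(L-N))$, where $\Phi$ is the normal distribution function. Hence there is no universal $80\%$ ceiling. We also find the limiting fraction for a Gaussian softmax head whose logits are correlated with its embeddings.
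\end{abstract}

\section{Introduction}

An attention head \cite{vaswani} compresses many tokens into one weighted sum. With bounded logits, the softmax weights disperse as the context grows \cite{velickovic}, so one may ask how many of the attended tokens can still be told apart from the rest. Mudarisov et al.\ \cite{source} made this question precise by counting the number $N_s$ of \emph{geometrically distinguishable} tokens among the $N$ of largest weight. Their main result \cite[Theorem~2]{source} gives upper and lower bounds on $\E[N_s]/N$. These bounds involve neither the dimension nor the non-selected weights, and they do not match. A later paper \cite{followup} proves a deterministic lower bound, which its authors describe as conservative. Neither paper determines $\E[N_s]/N$.

\paragraph{Approach: separation as an extreme-value problem.}
A selected token is distinguishable when it beats its strongest non-selected competitor. We analyse this competition for arbitrary weights and obtain four results.

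\begin{enumerate}
\item \textbf{Separation threshold.} An explicit margin decides whether a token is distinguishable, with Gaussian error bounds on both sides (Theorem~\ref{th:threshold}). No relation between $d$, $N$ and $L$ is assumed.
\item \textbf{Separation formula.} An average of one-dimensional integrals gives $\E[N_s]/N$ to within $6/\sqrt N$, uniformly in all other parameters (Theorem~\ref{th:formula}).
\item \textbf{Optimal ceiling.} The best value of $\E[N_s]/N$ over all fixed weights is $\Phi(\frac12\sqrt{d/N})$, up to $O(1/d+1/(L-N))$ (Theorem~\ref{th:ceiling}).
\item \textbf{Softmax laws.} We find the critical dimension at fixed temperature (Corollary~\ref{cor:length}). At length-aware temperature we find the limit of $N_s/N$, allowing the logits to depend on the embeddings (Theorem~\ref{th:aligned}).
\end{enumerate}

\section{Theoretical Analysis}

Let $d\ge3$, $n=d-1$ and $1\le N<L$. Order the attention weights as $\alpha_1\ge\dots\ge\alpha_L>0$. They may come from any normaliser $\alpha_k\propto F(l_k)$ applied to logits $l_k$. The first $N$ tokens are \emph{selected}. For embeddings $x_1,\dots,x_L\in\mathbb R^d$, put
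\[
s=\sum_{i\le N}\alpha_ix_i,\qquad \sigma^2=\sum_{i\le N}\alpha_i^2,\qquad \sigma_i^2=\sigma^2-\alpha_i^2,\qquad
N_s(r)=\#\{i\le N:\|s-\alpha_ix_i\|\le r\}.
\]
The largest radius that keeps all non-selected tokens out of the open ball around $s$ is
\[
r_*=\min_{j>N}\|s-\alpha_jx_j\|.
\]
Token $i\le N$ is \emph{distinguishable} on the event $\cA_i=\{\|s-\alpha_ix_i\|\le r_*\}$, and we write $N_s=N_s(r_*)$. The ratio $N_s/N$ is the quantity measured in \cite{source} and called geometric recall in \cite{followup}.

\paragraph{Assumption 1 (Spherical embeddings).}
The $x_k$ are independent and uniform on the unit sphere $\mathbb S^{d-1}$.

\medskip
This is the spherical model of \cite{source}, with independence made explicit. The unit radius is no restriction, because rescaling all embeddings or all weights leaves $N_s$ unchanged. We do not need the minimum-distance assumption of \cite{source}. As in their Theorem~2, the weights are fixed numbers. Random weights independent of the embeddings are covered by conditioning, and Theorem~\ref{th:aligned} treats dependent weights.

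We write $\Phi_d$ for the distribution function of one coordinate of $x_1$, and $C$ for absolute constants. All proofs are in Appendix~\ref{ap:proofs}.

\subsection{Distance analysis}

We first control the length of a weighted sum of embeddings.

\begin{lemma}\label{lem:norm}
Let $Y=\|\sum_k\beta_kx_k\|$ with $\sum_k\beta_k^2=1$. Under Assumption~1,
\[
1-\frac1n\le\E Y\le1,\qquad \E\frac1Y\le\frac{d-1}{d-2},\qquad \E\frac{|Y-1|}{Y}\le\frac{\sqrt{d-1}}{d-2}.
\]
\end{lemma}

\begin{corollary}\label{cor:radius}
For $N\ge2$ and every fixed $r>0$,
\[
1-\frac1N\sum_{i\le N}\exp\Bigl[-\frac n2\Bigl(\frac r{\sigma_i}-1\Bigr)_+^2\Bigr]
\le\frac{\E[N_s(r)]}N\le
\frac1N\sum_{i\le N}\exp\Bigl[-\frac n2\Bigl(1-\frac1n-\frac r{\sigma_i}\Bigr)_+^2\Bigr].
\]
\end{corollary}

Thus token $i$ enters the ball at radius $\sigma_i(1+O(d^{-1/2}))$. For comparison, \cite[Theorem~2]{source} states, for weights summing to one, that
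\begin{equation}\label{eq:old}
1-\frac1{rN}\sum_{i\le N}\xi_i\le\frac{\E[N_s(r)]}N\le\frac1N\sum_{i\le N}e^{-(r-\xi_i)^2/16}.
\end{equation}
Here $\xi_i\in[0,1]$ depends on the selected weights and the minimum pairwise distance. Since $r_*\le1$, the right side exceeds $0.93$ for all $r\le r_*$, so it cannot imply a ceiling of $80\%$. That inequality also needs a restriction on $r$: it fails for $N=1$, where $\xi_1=0$ and $N_s(r)=1$.

\subsection{Geometric separation}

The radius $r_*$ is random and correlated with the distances it is compared with, so a fixed-radius estimate does not determine $N_s$. Define the \emph{margin} of a selected token by
\begin{equation}\label{eq:margin}
\mu_i=\sqrt n\Bigl(\frac{\alpha_i}\sigma-h_i\Bigr),\qquad
h_i=\max_{1\le k\le L-N}\ \frac{2\alpha_i\alpha_{N+k}}{\alpha_i^2+\alpha_{N+k}^2}\sqrt{1-k^{-2/n}},
\end{equation}
and let $\varphi(t)=\min\{1,\,5e^{-(t-5)_+^2/32}\}$.

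\begin{theorem}\label{th:threshold}
Under Assumption~1, $1-\varphi(\mu_i)\le\PP(\cA_i)\le\varphi(-\mu_i)$ for every $i\le N$. Hence
\[
1-\frac1N\sum_{i\le N}\varphi(\mu_i)\le\frac{\E[N_s]}N\le\frac1N\sum_{i\le N}\varphi(-\mu_i).
\]
\end{theorem}

So $\PP(\cA_i)\to1$ if $\mu_i\to\infty$, and $\PP(\cA_i)\to0$ if $\mu_i\to-\infty$, even when $L$ is exponential in $d$. In $h_i$, the square root approximates the best alignment with $s$ that $k$ competitors achieve by chance. The factor in front discounts competitors of small weight. For softmax at temperature $T$, it equals $1/\cosh((l_i-l_{N+k})/T)$.

The next result also covers the transition window, where the margins are bounded.

\begin{theorem}\label{th:formula}
Under Assumption~1, let
\[
p_i=\int_{-1}^1\prod_{j>N}\Phi_d\Bigl(\frac{\alpha_i^2+\alpha_j^2+2\sigma\alpha_iu}{2\sigma\alpha_j}\Bigr)\,\mathrm d\Phi_d(u).
\]
Then $|\PP(\cA_i)-p_i|\le6\alpha_i/\sigma$ for every $i\le N$, and
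\[
\Bigl|\frac{\E[N_s]}N-\frac1N\sum_{i\le N}p_i\Bigr|\le\min\Bigl\{\frac6{\sqrt N},\ C\sqrt{\frac{\log(dL)}d}\Bigr\}.
\]
\end{theorem}

The error vanishes uniformly over all weights as soon as $N\to\infty$ or $d/\log L\to\infty$. We now ask how large the fraction can be made by choosing the weights.

\begin{theorem}\label{th:ceiling}
Under Assumption~1, for all $d\ge3$ and $1\le N<L$,
\begin{equation}\label{eq:ceiling}
-\frac Cd\le\sup_{\alpha}\frac{\E[N_s]}N-\Phi\Bigl(\frac12\sqrt{\frac dN}\Bigr)\le\frac Cd+\frac1{L-N+1}.
\end{equation}
The lower bound is obtained by taking equal selected weights and letting the others tend to zero. For $N\ge4$, every weight vector satisfies the explicit bound
\begin{equation}\label{eq:explicit}
\frac{\E[N_s]}N\le\bar p+\frac{3(1-\bar p)}N+\frac1{L-N+1},\qquad
\bar p=\Phi_d\Bigl(\frac{d-1}{2(d-2)\sqrt{N-1}}\Bigr).
\end{equation}
\end{theorem}

For large $d$ and $L-N$, the ceiling depends only on $N/d$. It tends to $1$ for $N\ll d$, crosses $80\%$ at $N\approx0.353\,d$, and tends to $1/2$ for $N\gg d$. The explicit bound is informative at practical sizes. For $d=64$, $N=128$ and $L=1024$, it gives $\E[N_s]/N<0.66$ for all weights.

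\subsection{Temperature and alignment}

The optimal weights have a large gap after rank $N$, which independent logits need not provide. Theorem~\ref{th:threshold} shows how much dimension is then needed.

\begin{corollary}\label{cor:length}
Fix $N\ge2$. Let the logits be i.i.d.\ with a fixed law, independent of embeddings that satisfy Assumption~1. Let $L\to\infty$ with $d/d_*\to t\in(0,\infty)$. Then $N_s/N$ tends in probability to $1$ if $t>1$ and to $0$ if $t<1$, where $d_*$ is as follows.
\begin{enumerate}
\item[\textup{(i)}] \textbf{Bounded logits.} For any continuous $F>0$ that does not depend on $L$,
\[
d_*=\frac{2\log L}{\log(N/(N-1))}.
\]
\item[\textup{(ii)}] \textbf{Standard Gaussian logits.} For softmax at a fixed temperature $T$,
\[
d_*=2\Gamma_NT\sqrt{2\log L},\qquad
\Gamma_N=\max_{v\ge0,\ \cosh^2v<N}\ \frac{v}{-\log(1-N^{-1}\cosh^2v)}.
\]
\end{enumerate}
\end{corollary}

For large $N$ we have $\Gamma_N/N\to\max_v v/\cosh^2v\approx0.448$. The two critical dimensions are then about $2N\log L$ and $0.9\,NT\sqrt{2\log L}$.

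In a real head, the logit and the embedding of a token come from the same hidden state. To model this, let $(G_k,g_k)\in\mathbb R^d\times\mathbb R$ be independent standard Gaussian vectors. Fix a unit query $\mathbf q$ and an \emph{alignment} $\chi\in[0,1]$, and set
\begin{equation}\label{eq:model}
x_k=\frac{G_k}{\|G_k\|},\qquad l_k=\chi\ip{\mathbf q}{G_k}+\sqrt{1-\chi^2}\,g_k,\qquad \alpha_k\propto e^{l_k/T}.
\end{equation}
Before the tokens are sorted by weight, these embeddings satisfy Assumption~1.

\begin{theorem}\label{th:aligned}
In the model \eqref{eq:model}, let $N\to\infty$ with $d/\log N\to\infty$ and
\[
\frac{\log(L/N)}{\log N}\to\lambda\in(0,\infty),\qquad
\frac1{T\sqrt{2\log(L/N)}}\to\gamma\in(0,\tfrac12),\qquad
\frac d{2N\log N}\to\kappa\in[0,\infty).
\]
Then the following limits hold in probability.
\begin{enumerate}
\item[\textup{(i)}] \textbf{Critical dimension.} If $\kappa>0$, then
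\[
\frac{N_s}N\to\Bigl(\sqrt{(A+1)^2+2(B-1)_+}-A\Bigr)^{-1/\gamma},
\]
where
\[
A=\frac{\chi^2\lambda}{\kappa(1-\gamma)},\qquad
B=\Bigl(\frac1{\kappa(1-2\gamma)}+\frac{(1-\chi^2)A}{\kappa(1-\gamma)}\Bigr)^{1/2}.
\]
\item[\textup{(ii)}] \textbf{Small dimension.} If $\kappa=0$ and $\chi>0$, then
\[
\frac{N_s}N\to\Bigl(1+\frac{\sqrt{1-\chi^2}}{\chi\sqrt\lambda}\Bigr)^{-1/\gamma}.
\]
\end{enumerate}
\end{theorem}

Without alignment, the limit in (i) equals $1$ exactly when $\kappa\ge1/(1-2\gamma)$, whatever the value of $\lambda$, and it tends to $0$ as $\kappa\to0$. With alignment, the fraction instead reaches a plateau that does not depend on $d$. Its height takes every value in $(0,1]$ as $\chi$ varies. The case $\chi=1$, $N\gg d$ shows that Theorem~\ref{th:ceiling} cannot be extended to weights that depend on the embeddings.

\section{Discussion}

Three lines of earlier work are close to ours.

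\begin{enumerate}
\item \textit{Geometry of token selection.} The model, the statistic $N_s$ and the question of a ceiling are due to \cite{source}. The lower bounds of \cite{followup} use worst-case coherence. They allow non-random embeddings and attention sinks, which we do not treat, but they have no converse. The relation between separability and language-model loss is studied in \cite{competition}.
\item \textit{Recovery from superpositions.} Frady, Kleyko and Sommer \cite{frady} express retrieval accuracy, in a Gaussian approximation, by an integral of the same type as $p_i$. Fletcher, Rangan and Goyal \cite{fletcher} give a sufficient condition for support recovery by maximum correlation. Li et al.\ \cite{li} prove sharp thresholds for Boolean inputs. The scale $d\approx2N\log L$ for equal weights belongs to this literature, as does the idea of conditioning on the stored sum.
\item \textit{Temperature scaling.} The scale $1/T\asymp\sqrt{\log L}$ for Gaussian logits comes from the random energy model \cite{derrida}. Critical temperatures and retrieval thresholds for attention are derived in \cite{bruno,hayase,park}. Those results concern the weights or the output of a head, whereas $N_s$ compares the output with individual tokens.
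\end{enumerate}

Our results add the following.
\begin{itemize}
\item The \textbf{threshold and formula} hold for arbitrary selected and non-selected weights, with errors uniform in $d$ and $L$. The form of $h_i$ follows the estimate $\E\max_k|a_kg_k|\asymp\max_ka_k\sqrt{\log(k+1)}$ for independent standard Gaussians and decreasing $a_k\ge0$ \cite{vanhandel}. We prove a spherical version with leading constant one.
\item The \textbf{ceiling} solves the optimisation over all fixed weights, up to the error in \eqref{eq:ceiling}.
\item The \textbf{aligned limit} accounts for the dependence between selection and embeddings, which \eqref{eq:old} does not model.
\end{itemize}

The constants in Theorems~\ref{th:threshold} and~\ref{th:formula} are not optimised and are weak at the size of a GPT-2 head. We ran no experiments, and we do not dispute the plateau of $70$--$85\%$ measured in \cite{source}. Our results show that spherical geometry alone does not force it. Theorem~\ref{th:aligned} gives one mechanism for a plateau, but we have not tested whether it operates in trained models.

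\section{Conclusions}

For spherical embeddings and fixed weights, we determined the expected fraction of distinguishable tokens, the threshold for each token, and the best fraction that any weights can achieve. The constant $80\%$ is replaced by the curve $\Phi(\frac12\sqrt{d/N})$.

\paragraph{Practical takeaways.}
The number of selected tokens should be compared with the head dimension as well as with the context length. A mean recall above \eqref{eq:explicit} shows that a head departs from the independent spherical model, for example through anisotropy or through correlation between logits and embeddings.

\paragraph{Future directions.}
It remains open to find the ceiling for anisotropic embeddings, to prove a finite-size form of Theorem~\ref{th:aligned}, and to treat $\gamma\ge1/2$, where the limiting weight distribution has no second moment.

\appendix
\section{Proofs of the theoretical results}\label{ap:proofs}

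\paragraph{Standard facts.}
Let $U$ have distribution function $\Phi_d$.
\begin{enumerate}
\item[(F1)] The density of $U$ on $[-1,1]$ is $f(u)=c_d(1-u^2)^{(d-3)/2}$, where $c_d=\Gamma(d/2)/(\sqrt\pi\,\Gamma(n/2))\le\sqrt{n/(2\pi)}$. It is even and non-increasing in $|u|$, so $\Phi_d$ is concave on $[0,\infty)$. A density bounded by $c_d$ has variance at least $1/(12c_d^2)$, and $\E U^2=1/d$. Hence $c_d\ge\sqrt{d/12}$.
\item[(F2)] For $u\ge0$, $\PP(U>u)\le\frac12(1-u^2)_+^{n/2}$. To see this, substitute $1-v^2=(1-u^2)(1-y^2)$ in $\int_u^1f(v)\,\mathrm dv$ and use $y\le v$.
\item[(F3)] If $g$ is $1$-Lipschitz for the Euclidean metric on a finite product of copies of $\mathbb S^{d-1}$, then $\PP(g-\E g\ge t)\le e^{-nt^2/2}$ for $t\ge0$. This is the standard consequence of the logarithmic Sobolev inequality on the sphere and its tensorisation \cite[Chapter~5]{ledoux}.
\item[(F4)] $\sup_u|\Phi_d(u)-\Phi(\sqrt d\,u)|\le C/d$ \cite{df}.
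\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
For a smooth vector field $v$, the divergence theorem on the sphere gives
\[
n\,\E\ip{x_k}{v(x_k)}=\E\operatorname{tr}\bigl[(I-x_kx_k^\top)Dv(x_k)\bigr].
\]
Let $S=\sum_k\beta_kx_k$ and $t>0$. Apply the identity to $v=S/\sqrt{Y^2+t}$ as a function of $x_k$. Its derivative is $\beta_k(Y^2+t)^{-1/2}\bigl(I-SS^\top/(Y^2+t)\bigr)$, so
\[
\E\ip{\beta_kx_k}{v}\ge\beta_k^2\,\frac{n-1}n\,\E(Y^2+t)^{-1/2}.
\]
Summing over $k$ and letting $t\downarrow0$ gives $\frac{n-1}n\E Y^{-1}\le\E Y\le(\E Y^2)^{1/2}=1$. Jensen's inequality then gives $\E Y\ge1/\E Y^{-1}\ge1-1/n$. Finally,
\[
\E\frac{(Y-1)^2}Y=\E Y-2+\E Y^{-1}\le\frac1{d-2},
\]
and the last claim follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
The variable $\|s-\alpha_ix_i\|/\sigma_i$ is a $1$-Lipschitz function of the embeddings. By Lemma~\ref{lem:norm}, its mean lies in $[1-1/n,1]$. Apply (F3) to each tail and average over $i$.
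\end{proof}

\paragraph{A common reduction.}
For Theorems~\ref{th:threshold}--\ref{th:ceiling}, rescale the weights so that $\sigma=1$, and fix $i\le N$. For $j>N$, put
\[
a=\alpha_i,\qquad w_j=\frac{\alpha_j}a\in(0,1],\qquad b_j=\frac{1+w_j^2}2\in[\tfrac12,1],\qquad \rho=\|s-ax_i\|,\qquad R=\|s\|.
\]
Let $U_0=\ip{x_i}{s-ax_i}/\rho$ and $U_j=\ip{x_j}{s}/R$. If $N=1$, then $\rho=0$, and we take $U_0$ to be the first coordinate of $x_1$.

By rotation invariance, $U_0$ has law $\Phi_d$ given the other selected embeddings. The $U_j$ are i.i.d.\ with law $\Phi_d$ given all selected embeddings. Hence $\rho,U_0,U_{N+1},\dots,U_L$ are independent. Expanding the squared distances gives
\begin{equation}\label{eq:reduction}
R^2=\rho^2+2a\rho U_0+a^2,\qquad
\cA_i=\{Rw_jU_j-\rho U_0\le ab_j\ \text{ for all }j>N\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Put $\omega_k=w_{N+k}/b_{N+k}$ and $u_k=\sqrt{1-k^{-2/n}}$. Then $1\ge\omega_1\ge\omega_2\ge\cdots>0$ and $h_i=\max_k\omega_ku_k$. By \eqref{eq:reduction}, $\cA_i=\{Z\le a\}$, where
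\[
Z=\max_k\bigl(R\omega_kU_{N+k}-\rho U_0/b_{N+k}\bigr).
\]
With $K=\max_k\omega_kU_{N+k}$, we have $|Z-K|\le|R-1|+2|\rho U_0|$. Fix $\tau\ge1$.

\emph{Upper tail of $K$.} Let $t=\tau/\sqrt n$. We have $(1-u_k^2)^{n/2}=1/k$ and
\[
\frac{u_k}{1-u_k^2}\ge\sqrt{k^{2/n}-1}\ge\sqrt{\frac{2\log k}n}.
\]
By (F2) and $1-x\le e^{-x}$,
\[
\PP(U>u_k+t)\le\frac1{2k}\exp\Bigl[-\frac n2\cdot\frac{2u_kt+t^2}{1-u_k^2}\Bigr]\le\frac1{2k}e^{-\tau\sqrt{2\log k}-\tau^2/2}.
\]
Comparison with an integral gives $\sum_{k\ge1}k^{-1}e^{-\tau\sqrt{2\log k}}\le1+\tau^{-2}\le2$. If $K>h_i+t$, then $U_{N+k}>u_k+t$ for some $k$. Therefore
\[
\PP(K>h_i+\tau/\sqrt n)\le e^{-\tau^2/2}.
\]

\emph{Lower tail of $K$.} Let $k$ attain the maximum in $h_i$, and put $t_0=2.5/\sqrt n$. We claim that $\PP(K\ge h_i-t_0)\ge1/2$. If $u_k\le t_0$, this follows from $\PP(K\ge0)\ge1/2$. Otherwise, (F1) gives
\[
\PP(U\ge u_k-t_0)\ge t_0f(u_k)\ge\frac{t_0c_d}k\ge\frac{2.5}{\sqrt{12}\,k}>\frac{\log2}k.
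\]
So with probability at least $1/2$, one of $U_{N+1},\dots,U_{N+k}$ is at least $u_k-t_0>0$. In that case $K\ge\omega_k(u_k-t_0)\ge h_i-t_0$, which proves the claim.

Given $s$, the variable $K$ is $1$-Lipschitz in the non-selected embeddings, and its law does not depend on $s$. The claim and (F3) imply $\E K\ge h_i-t_0-\sqrt{2\log2/n}\ge h_i-4/\sqrt n$. A second use of (F3) gives
\[
\PP\bigl(K\le h_i-(\tau+4)/\sqrt n\bigr)\le e^{-\tau^2/2}.
\]

\emph{From $K$ to $Z$.} By Lemma~\ref{lem:norm} and (F3), $\PP(|R-1|>(\tau+1)/\sqrt n)\le2e^{-\tau^2/2}$. Given $x_i$, the variable $\rho U_0=\ip{x_i}{s-ax_i}$ is centred and $1$-Lipschitz. Hence $\PP(|\rho U_0|>\tau/\sqrt n)\le2e^{-\tau^2/2}$. It follows that each of the events
\[
\{Z>h_i+(4\tau+5)/\sqrt n\},\qquad\{Z\le h_i-(4\tau+5)/\sqrt n\}
\]
has probability at most $5e^{-\tau^2/2}$. If $|\mu_i|\ge9$, take $\tau=(|\mu_i|-5)/4$. Otherwise $\varphi(\pm\mu_i)=1$, and there is nothing to prove.
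\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:formula}]
Let $H=\max_{j>N}(w_jU_j-ab_j)$ and $\cB=\{U_0\ge H\}$. Conditioning on $U_0$ shows that $\PP(\cB)=p_i$. To prove $|\PP(\cA_i)-p_i|\le6a$, we may assume $a\le1/5$. Then $\rho=\sigma_iY$ with $Y$ as in Lemma~\ref{lem:norm}, and $\sigma_i^2\ge24/25$. Put $\eta=a/\rho$.

\emph{The two events differ only near $H$.} By \eqref{eq:reduction}, $\cA_i=\{U_0\ge H'\}$, where
\[
\rho H'=\max_{j>N}\bigl[R(w_jU_j-ab_j)+(R-1)ab_j\bigr].
\]
Thus $|\rho H'-RH|\le a|R-1|$. Since $|R-\rho|\le a$, we obtain $|H'-H|\le\eta(|H|+|R-1|)$. Using \eqref{eq:reduction} and $\sigma_i^2+a^2=1$, we also have
\[
|R-1|\le\bigl|R-\sqrt{\rho^2+a^2}\bigr|+\bigl|\sqrt{\rho^2+a^2}-1\bigr|\le2a|U_0|+|\rho-\sigma_i|.
\]
If exactly one of $\cA_i$ and $\cB$ occurs, then $|U_0-H|\le|H'-H|$. Inserting $|U_0|\le|H|+|U_0-H|$ gives
\[
(1-2a\eta)|U_0-H|\le\eta\bigl((1+2a)|H|+|\rho-\sigma_i|\bigr).
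\]
When $\eta\le1/2$, this implies
\begin{equation}\label{eq:interval}
|U_0-H|\le2\eta|H|+\tfrac54\eta|\rho-\sigma_i|.
\end{equation}

\emph{This region has small probability, whatever the value of $H$.} Consider an interval with endpoint $H$ and length $\theta|H|+\zeta$, where $0\le\theta\le1$ and $\zeta\ge0$. Because $f$ is even and non-increasing in $|u|$, the part of length $\theta|H|$ adjacent to $H$ has mass at most $\theta\int_0^{|H|}f\le\theta/2$. The remaining part has mass at most $c_d\zeta$.

Condition on $(\rho,H)$, which is independent of $U_0$. On each of $\cA_i\setminus\cB$ and $\cB\setminus\cA_i$, the variable $U_0$ lies on a fixed side of $H$. By \eqref{eq:interval}, each event has conditional probability at most
\[
2\eta+\tfrac54c_d\,\eta|\rho-\sigma_i|=\frac{2a}{\sigma_iY}+\frac54c_d\,a\,\frac{|Y-1|}Y.
\]
This bound holds trivially when $\eta>1/2$. By Lemma~\ref{lem:norm} and (F1), its expectation is at most
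\[
a\,\frac{d-1}{d-2}\Bigl(\frac2{\sigma_i}+\frac5{4\sqrt{2\pi}}\Bigr)\le6a.
\]
Averaging over $i$ and using $\sum_{i\le N}\alpha_i\le\sqrt N$ gives the error $6/\sqrt N$.

\emph{The second error bound.} The event $\cB$ occurs if $-U_0$ and all the $U_j$ are at most $a/4$. So (F2) gives $1-p_i\le Le^{-na^2/32}$. Also $\mu_i\ge\sqrt n\,a-\sqrt{2\log L}$. If $\sqrt n\,a\ge C_0\sqrt{\log(dL)}$ for a large absolute constant $C_0$, these estimates and Theorem~\ref{th:threshold} show that $p_i$ and $\PP(\cA_i)$ are both at least $1-1/d$. For smaller $a$, use the bound $6a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ceiling}]
\emph{The explicit bound.} Let $N\ge4$. Suppose that $\cA_i$ occurs and $\rho>R$. For each $j>N$, the inequality $\rho^2\le R^2-2\alpha_jRU_j+\alpha_j^2$ gives
\[
U_j\le\frac{R^2-\rho^2+\alpha_j^2}{2\alpha_jR}\le\frac{R^2-\rho^2+a^2}{2aR}\le\frac{\rho^2-R^2+a^2}{2a\rho}=-U_0.
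\]
The second step uses $\alpha_j\le a$ and $R<\rho$. In the third step, the difference of the two sides is $(\rho-R)((\rho+R)^2-a^2)/(2a\rho R)$, which is non-negative by the triangle inequality. The variables $-U_0,U_{N+1},\dots,U_L$ are i.i.d.\ and continuous. Therefore
\begin{equation}\label{eq:exchange}
\PP(\cA_i,\ \rho>R)\le\frac1{L-N+1}.
\end{equation}

By \eqref{eq:reduction}, $\rho\le R$ is equivalent to $U_0\ge-a/(2\rho)$. Concavity of $\Phi_d$ and Lemma~\ref{lem:norm} give
\[
\PP(\rho\le R)=\E\,\Phi_d\Bigl(\frac a{2\rho}\Bigr)\le g(a^2),\qquad
g(x)=\Phi_d\Bigl(\frac{d-1}{2(d-2)}\sqrt{\frac x{1-x}}\Bigr).
\]
The function $\sqrt{x/(1-x)}$ is increasing and concave on $[0,1/4]$, and hence so is $g$. Let $k\le3$ be the number of selected tokens with $\alpha_i^2>1/4$. The other $N-k$ squared weights have mean at most $1/N$. By Jensen's inequality, the sum of $\PP(\rho\le R)$ over all selected tokens is at most
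\[
k+(N-k)g(1/N)\le N\bar p+3(1-\bar p).
\]
Together with \eqref{eq:exchange}, this proves \eqref{eq:explicit}.

\emph{The upper bound in \eqref{eq:ceiling}.} Let $z=\frac12\sqrt{d/N}$, so that $1/N=4z^2/d$. If $N\le3$, then $\Phi(z)\ge1-C/d$, and the bound is trivial. If $N\ge4$, (F4) gives $\bar p=\Phi(\theta z)+O(1/d)$ with $1\le\theta\le1+C(1+z^2)/d$. Moreover,
\[
0\le\Phi(\theta z)-\Phi(z)\le(\theta-1)z\Phi'(z).
\]
The functions $(z+z^3)\Phi'(z)$ and $z^2(1-\Phi(z))$ are bounded on $[0,\infty)$. Hence $\bar p=\Phi(z)+O(1/d)$ and $(1-\bar p)/N=O(1/d)$, and \eqref{eq:explicit} gives the claim.

\emph{The lower bound.} For $N=1$ we have $N_s=1$. For $N\ge2$, take equal selected weights and let the others tend to zero. Then $r_*\to R$. Since $\PP(\rho=R)=0$,
\[
\frac{\E[N_s]}N\to\PP(\rho\le R)=\E\,\Phi_d\Bigl(\frac1{2\sqrt{N-1}\,Y}\Bigr)\ge\E\psi(Y)-\frac Cd,
\]
where $Y=\rho/\sigma_i$ and $\psi(y)=\Phi(z/y)$. Uniformly in $z$, we have $0\le\psi\le1$ and $-1/4\le\psi'(1)\le0$, and $\psi''$ is bounded on $[1/2,\infty)$. Thus
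\[
\psi(y)\ge\psi(1)+\psi'(1)(y-1)-C(y-1)^2\qquad\text{for all }y>0.
\]
Lemma~\ref{lem:norm} gives $\E Y\le1$ and $\E(Y-1)^2=2(1-\E Y)\le2/n$. Hence $\E\psi(Y)\ge\Phi(z)-C/d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
All limits are in probability. We show that $\alpha_i/\sigma\to N^{-1/2}$ and $h_i\to h$ for each $i\le N$, where $h<N^{-1/2}$ if $t>1$ and $h>N^{-1/2}$ if $t<1$. Since $d\to\infty$, Theorem~\ref{th:threshold}, applied conditionally on the logits, then proves the result.

(i) Let $F_*$ be the essential supremum of $F(l)$. For each $\varepsilon>0$, a positive limiting proportion of the $F(l_k)$ exceed $(1-\varepsilon)F_*$. Hence $\alpha_i/\sigma\to N^{-1/2}$, and $\omega_k$ is arbitrarily close to $1$ when $k$ is a small enough fixed multiple of $L$. For such $k$, both $u_k^2$ and $u_L^2$ tend to $h^2=1-(1-1/N)^{1/t}$. Since $\omega_ku_k\le h_i\le u_L$, we get $h_i\to h$.

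(ii) Let $\ell=\sqrt{2\log L}$. The top $N$ logits are $\ell+o(1)$, so $\alpha_i/\sigma\to N^{-1/2}$. For fixed $v>0$, the number of logits above $\ell-Tv$ is binomial with mean $e^{(1+o(1))Tv\ell}$. For $k=\lceil e^{Tv\ell}\rceil$, it follows that $(l_i-l_{N+k})/T\to v$. Therefore
\[
\omega_k\to\frac1{\cosh v},\qquad u_k^2\to1-e^{-v/(t\Gamma_N)}.
\]
Both sequences are monotone in $k$ and bounded by $1$, and $1/\cosh v\to0$ as $v\to\infty$. Bracketing $k$ by finer and longer finite grids of values of $v$ gives
\[
h_i\to h=\max_{v\ge0}\frac{\sqrt{1-e^{-v/(t\Gamma_N)}}}{\cosh v}.
\]
By the definition of $\Gamma_N$, this is less than $N^{-1/2}$ for $t>1$ and greater than $N^{-1/2}$ for $t<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:aligned}]
\emph{Step 1: the weights.} Write $\bar\Phi=1-\Phi$, and define $\ell$ by $\bar\Phi(\ell)=N/L$. Then $\ell^2\sim2\lambda\log N$ and $\ell T\to1/\gamma>2$. Rescale the weights to $\alpha_k=e^{(l_k-\ell)/T}$ and sort the tokens by weight.

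For fixed $w>0$, the number of weights above $w$ is binomial with mean
\[
N\,\bar\Phi(\ell+T\log w)/\bar\Phi(\ell)\sim Nw^{-1/\gamma}.
\]
For all $w\ge1$, this mean is at most $Nw^{-\ell T}$, because $\bar\Phi(\ell+x)\le e^{-\ell x}\bar\Phi(\ell)$ for $x\ge0$. Consequently $N^{-1}\E\sum_k\alpha_k^p\mathbf 1\{\alpha_k\ge1\}$ stays bounded for some $p>2$. The following statements therefore hold in probability.
\begin{itemize}
\item $N^{-1}\#\{k:\alpha_k>w\}\to w^{-1/\gamma}$ for each $w>0$. Also $\alpha_N\to1$ and $\alpha_1=o(\sqrt N)$.
\item The empirical law of the selected weights converges, with its first two moments, to the law of a variable $W\ge1$ with $\PP(W>w)=w^{-1/\gamma}$. Thus $\sum_{i\le N}\alpha_i\sim N/(1-\gamma)$ and $\sigma^2\sim N/(1-2\gamma)$.
\item $\sum_{i\le N}\alpha_il_i\sim N\ell/(1-\gamma)$, because $l_k/\ell=1+(T/\ell)\log\alpha_k$ and $T/\ell\to0$.
\end{itemize}
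In addition, $\max_k|l_k|\le2\sqrt{\log L}=O(\ell)$ with probability tending to one. By passing to subsequences, we may assume that all these statements hold almost surely. From now on we condition on the logits.

\emph{Step 2: the context vector.} The $G_k$ are now independent Gaussians with means $\chi l_k\mathbf q$ and covariance $\Sigma=I-\chi^2\mathbf q\mathbf q^\top$. Since $\log L=o(d)$, Gaussian concentration and a union bound give $\max_k\bigl|\|G_k\|/\sqrt d-1\bigr|=o_P(1)$. Also $\|G_k\|^2$ has mean $d+O(\ell^2)$ and variance $O(d)$. Hence, uniformly in $k$,
\[
\E\bigl\|x_k-G_k/\sqrt d\bigr\|\le\E\bigl|\|G_k\|^2/d-1\bigr|=O(d^{-1/2}+\ell^2/d)=o(\ell/\sqrt d).
\]
Put $D=N\ell/\sqrt d$ and $\theta=\kappa/\lambda$, so that $N/D^2=d/(N\ell^2)\to\theta$. The last estimate shows that $s$ is within $o_P(D)$ of $\sum_{i\le N}\alpha_iG_i/\sqrt d$. This sum is Gaussian with covariance $\sigma^2\Sigma/d$ and mean $(\chi/(1-\gamma)+o(1))D\mathbf q$. Therefore, in probability,
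\[
\frac{\ip s{\mathbf q}}D\to\frac\chi{1-\gamma},\qquad
\frac{\|s\|^2}{D^2}\to\frac{\chi^2}{(1-\gamma)^2}+\frac\theta{1-2\gamma}.
\]
Because $\alpha_1=o(D)$, the same limits hold for $s-\alpha_ix_i$, uniformly in $i\le N$.

Let $v_k=s-\alpha_kx_k$ for $k\le N$, and $v_k=s$ for $k>N$. In both cases $v_k$ is independent of $G_k$. Thus
\[
\ip{v_k}{G_k}=\chi l_k\ip{v_k}{\mathbf q}+(v_k^\top\Sigma v_k)^{1/2}\zeta_k,
\]
where each $\zeta_k$ is standard normal and the $\zeta_j$ with $j>N$ are independent. Combining these facts gives
\begin{equation}\label{eq:read}
\frac d{N\ell^2}\ip{v_k}{x_k}=(A_0+o_P(1))\frac{l_k}\ell+(B_0+o_P(1))\frac{\zeta_k}{\sqrt{2\log N}},
\end{equation}
with errors uniform in $k$, where
\[
A_0=\frac{\chi^2}{1-\gamma},\qquad
B_0=\frac1{\sqrt\lambda}\Bigl(\frac{\chi^2(1-\chi^2)}{(1-\gamma)^2}+\frac\theta{1-2\gamma}\Bigr)^{1/2}.
\]

\emph{Step 3: the strongest competitor.} Define the scores
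\[
S_k=\frac d{2N\ell^2}\bigl(\|s\|^2-\|s-\alpha_kx_k\|^2\bigr)=\frac d{N\ell^2}\Bigl(\alpha_k\ip{v_k}{x_k}\pm\frac{\alpha_k^2}2\Bigr).
\]
The sign is $+$ for selected tokens and $-$ for the others. Token $i$ is distinguishable exactly when $S_i\ge\max_{j>N}S_j$. We claim that, in probability,
\[
\max_{j>N}S_j\to\Lambda=\max_{0\le w\le1}\bigl[(A_0+B_0)w-\theta w^2/2\bigr].
\]

Fix $\varepsilon>0$. Since $\log L=O(\log N)$, the right side of \eqref{eq:read} is bounded by a constant for all $k$, with probability tending to one. Competitors with $\alpha_j\le\varepsilon$ therefore score at most $O(\varepsilon)$. There are $O(N)$ other competitors. Uniformly over them, $l_j/\ell\to1$, $\alpha_j\le1+o(1)$ and $\zeta_j\le(1+o_P(1))\sqrt{2\log N}$. Their scores are thus at most $\Lambda+o_P(1)$. Since $\Lambda\ge0$, letting $\varepsilon\downarrow0$ proves the upper bound.

For the lower bound, each interval $[w,w']$ with $0<w<w'<1$ contains $\Theta(N)$ non-selected weights. The largest of the corresponding $\zeta_j$ is $(1+o_P(1))\sqrt{2\log N}$. Taking short intervals near a maximiser in $\Lambda$ proves the claim.

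\emph{Step 4: the selected tokens.} By Markov's inequality, only $o_P(N)$ selected tokens have $|\zeta_i|>(\log N)^{1/4}$. For fixed $M>1$, the proportion with $\alpha_i>M$ tends to $M^{-1/\gamma}$. Uniformly over the remaining selected tokens, \eqref{eq:read} gives
\[
S_i=A_0\alpha_i+\theta\alpha_i^2/2+o_P(1).
\]
In both cases of the theorem $A_0+\theta>0$, so $A_0W+\theta W^2/2$ has a continuous law. Letting $M\to\infty$ gives, in probability,
\[
\frac{N_s}N\to\PP\bigl(A_0W+\theta W^2/2\ge\Lambda\bigr).
\]

If $\kappa>0$, then $A_0=\theta A$ and $B_0=\theta B$. For $B\le1$, we have $\Lambda\le\theta(A+1/2)$, so the probability is $1$. For $B>1$, we have $\Lambda=\theta(A+B-1/2)$, and the event is $(W+A)^2\ge(A+1)^2+2(B-1)$. This proves (i).

If $\kappa=0$, then $\Lambda=A_0+B_0$. The event is $W\ge1+B_0/A_0=1+\sqrt{1-\chi^2}/(\chi\sqrt\lambda)$, which proves (ii).
\end{proof}

\end{document}
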